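# Group testing with dilution when the response of the assay is unknown

Claude

*Autonomous unpublished manuscript*

## Summary

Biomarker-based corrections for dilution in group testing require a model for the way the assay turns a concentration into a reading. We show that this response can be left unspecified. Suppose that a reading is an unknown continuous, strictly increasing function of the average concentration plus an error. We observe readings on pools of one size, and unlinked readings on known negative and known positive individuals. The error distribution is known up to scale and belongs to a class that contains the normal, Laplace and logistic distributions. The biomarker distributions have lighter tails than the error, as happens when they are bounded, and positive individuals have stochastically larger readings. Then the data identify the prevalence, the specificity and sensitivities at every cutoff and group size, and the response up to the origin and unit of concentration. All can be estimated at the root-$n$ rate, where $n$ is the smallest sample size, without further smoothness conditions. When the sample sizes are comparable, conditional prevalence can be estimated as well, to first order, as with a calibrated assay. Without measurement error the prevalence need not be identifiable, and when both biomarker and error are normal the root-$n$ rate can fail.

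*Some key words:* Biomarker; Identifiability; Markov kernel; Measurement error; Ranks; Self-decomposability; Sensitivity; Specificity.

## 1. Introduction

In a group testing study, specimens from $N$ individuals are mixed at random into pools, and the pools are assayed (Dorfman, 1943). We wish to estimate $m(x)=\mathrm{pr}(Y=1\mid X=x)$ and $q=\mathrm{pr}(Y=0)$, where $Y$ is an unobserved disease status and $X$ is a covariate. Negative specimens dilute positive ones, so we also need the probability that a pool of a given composition tests positive.

Wein and Zenios (1996), McMahan et al. (2013), Wang et al. (2015) and Mokalled et al. (2021) derived these probabilities from the distribution of an underlying biomarker. Delaigle and Hall (2015) proved that they can be estimated nonparametrically at the root-$n$ rate, using training samples of individual readings. They assumed that a reading equals the average concentration plus an error with known distribution.

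Mixing averages concentrations, but an instrument reports a quantity such as optical density, which need not be linear in concentration. For example, let the response be $g(b)=b/(1+|b|)$, let negative and positive specimens have concentrations $0$ and $9$, and let the error be small. A pool of five with one positive member reads about 0·64, whereas the average of its five individual readings is about 0·18. At the cutoff 0·3 the sensitivity is close to one, and the linear model estimates it to be close to zero.

This raises the question of whether the effect of dilution can be learned from the data. Warasi et al. (2017) fitted parametric dilution curves. Yang and Hong (2026) allowed a monotone curve of arbitrary shape and showed how it is confounded with prevalence. They obtained identification from retests and two pool sizes, when the accuracy of individual tests is known and sensitivity depends only on the fraction of positives. Schisterman et al. (2010) and Vexler et al. (2012) combined pooled and individual readings to learn about measurement error on a known scale. Eckert et al. (1997) estimated the scale on which errors are additive, using replicates.

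We use the sampling design of Delaigle and Hall (2015), including the continuous pooled readings. No specimen is measured twice, no concentration is known, and the composition of every pool is unobserved. With the response unknown, the information about $q$ in the readings lies in their ranks. Under the conditions on the error, the tails and the ordering given in Section 3·1, we prove that the ranks suffice for root-$n$ estimation.

The reason is an exact identity. Two candidate biomarker distributions give two sets of individual quantiles and two sets of pooled quantiles. The difference between the pooled quantiles is obtained by applying a Markov kernel to the difference between the individual quantiles, and measurement error makes this kernel geometrically ergodic. Recovering the response then amounts to solving the Poisson equation of the kernel, and the condition for that equation to be solvable determines $q$. A related uniqueness question, concerning solutions of Cauchy's functional equation in distribution, was studied without errors or estimation by Azmoodeh et al. (2024).

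## 2. Estimating $m$ when the assay is calibrated

### 2·1. Model and data

There are $J$ groups of fixed size $\nu\ge2$, and $N=J\nu$. The triples $(X_{ij},Y_{ij},B_{ij})$ of covariate, status and concentration are independent and identically distributed. Given its status, the concentration of an individual is independent of the covariate, and has distribution $P_-$ if $Y_{ij}=0$ and $P_+$ if $Y_{ij}=1$. We observe the covariates and
$$
W_j=g(\bar B_j+U_j),\qquad \bar B_j=\nu^{-1}\sum_{i=1}^{\nu}B_{ij}\qquad(j=1,\ldots,J).\tag{1}
$$
The errors $U_j$ are independent of each other and of all other variables, with density $f_U$. The result of the $j$th test is $Y_j^*=1(W_j>t_0)$, for a fixed cutoff $t_0$.

The response $g:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and may be bounded. We put $g^{-1}(t)=-\infty$ below its range and $g^{-1}(t)=\infty$ above it. We take $f_U$ to be known. This requires only the shape of the error distribution, because an unknown location and scale can be absorbed into $g$ and $P_\pm$. In particular, the model includes normal errors with unknown positive variance.

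Let $G_{r,k}$ be the distribution function of $U$ plus the average of $r$ independent concentrations, $k$ from $P_+$ and $r-k$ from $P_-$. Put
$$
p_{r,k}(t)=1-G_{r,k}\{g^{-1}(t)\}\qquad(r\ge1;\ 0\le k\le r).
$$
For groups of size $r$ and cutoff $t$, the specificity is $1-p_{r,0}(t)$, and the sensitivity with $k\ge1$ positives is $p_{r,k}(t)$.

### 2·2. Oracle estimator

Let $Q$ be binomial with parameters $\nu-1$ and $1-q$. Conditioning on the statuses in a group gives, as in Delaigle and Hall (2015),
$$
\mu(x)\equiv E(Y_j^*\mid X_{ij}=x)=\mathcal A+\mathcal B\,m(x),\tag{2}
$$
where $\mathcal A=E\{p_{\nu,Q}(t_0)\}$ and $\mathcal B=E\{p_{\nu,Q+1}(t_0)-p_{\nu,Q}(t_0)\}$. Let $\hat\mu$ be a local polynomial estimator computed from the pairs $(X_{ij},Y_j^*)$. If $q$ and the $p_{\nu,k}(t_0)$ were known, we could use $\hat m_{\rm or}=(\hat\mu-\mathcal A)/\mathcal B$.

## 3. Estimators when the response is unknown

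### 3·1. Training data and conditions

We also observe two independent training samples, of sizes $n_-$ and $n_+$, distributed as $g(B^-+U)$ and $g(B^++U)$, where $B^\pm\sim P_\pm$. They are independent of the main sample. Put $n=\min(n_-,n_+,J)$.

The unknown parameter is $\theta=(q,P_-,P_+,g)$. Let $F_\pm$ and $G$ be the distribution functions of $B^\pm+U$ and $\bar B_j+U_j$. The three samples of readings have distribution functions
$$
H_-=F_-\circ g^{-1},\qquad H_+=F_+\circ g^{-1},\qquad H_0=G\circ g^{-1}.
$$
We use the following conditions.

(A1) The density $f_U$ is continuous and positive, and $-\log f_U(x)/\ell(x)\to1$ as $|x|\to\infty$, where $\ell(x)=c_0|x|^\beta$, $c_0>0$ and $1\le\beta\le2$.

(A2) For every integer $r\ge2$, $U$ has the distribution of $U/r+V_r$ for some $V_r$ independent of $U$. The distribution of $V=V_\nu$ is bounded below by $v(x)\,dx$ for a continuous, strictly positive function $v$.

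(A3) $E\exp(|B^\pm|^\alpha)\le M$, where $\alpha>\beta$ and $M<\infty$.

(A4) $H_-\ge H_+$ and $\sup_t\{H_-(t)-H_+(t)\}\ge\Delta>0$.

The first part of (A2) holds for every self-decomposable distribution (Sato, 1999). Conditions (A1) and (A2) both hold in the following cases.

- For standard normal errors, $V_r\sim N(0,1-r^{-2})$.
- For Laplace errors, $V_r$ is zero with probability $r^{-2}$ and is otherwise a copy of $U$.
- For standard logistic errors, $V_r$ has density proportional to $\{\cosh x+\cos(\pi/r)\}^{-1}$.

Condition (A3) allows all bounded biomarkers, including discrete ones. It also allows normal biomarkers when the errors are Laplace or logistic. Condition (A4) concerns observable distributions, and is equivalent to the same condition on $F_\pm$.

Let $\Theta(\alpha,M,\Delta)$ be the set of parameters satisfying (A3) and (A4), with $q\in[0,1]$ and any response $g$. Let $\Theta$ be the union of these sets.

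### 3·2. Estimating $q$, the response, the specificity and the sensitivities

For $u,w\in[0,1]$ define the metric
$$
\rho(u,w)=\max\{|u^{3/4}-w^{3/4}|,\ |(1-u)^{3/4}-(1-w)^{3/4}|\}.
$$
A tilde will mark quantities belonging to a second parameter $\tilde\theta$. With $\hat H_a$ denoting the empirical distribution functions, and with maxima over $a\in\{-,+,0\}$, put
$$
d(\theta,\tilde\theta)=\max_a\sup_t\rho\{H_a(t),\tilde H_a(t)\},\qquad
D_n(\theta)=\max_a\sup_t\rho\{H_a(t),\hat H_a(t)\}.
$$
Following the minimum distance principle of Wolfowitz (1957), choose $\hat\theta\in\Theta(\alpha,M,\Delta)$ such that
$$
D_n(\hat\theta)\le\inf_{\Theta(\alpha,M,\Delta)}D_n+n^{-1/2}.\tag{3}
$$
The parameter set is separable under $d$, so $\hat\theta$ can be chosen measurably from a countable dense subset. Let $\hat q$, $\hat g$ and $\hat p_{r,k}$ be the corresponding estimators.

Applying the same increasing bijection to the readings and to $g$ leaves $D_n$ unchanged. Hence the values of $(q,P_-,P_+)$ allowed by (3) depend only on the joint ranks of the three samples.

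### 3·3. Fully data-driven estimators

The constants $\alpha$, $M$ and $\Delta$ need not be known. Put $\Theta_i=\Theta(\beta+1/i,\,i,\,1/i)$. Find the smallest $i$ for which $\inf_{\Theta_i}D_n\le n^{-1/3}$, and apply (3) on that set. If there is no such $i$, take a fixed element of $\Theta$.

With either version of $\hat\theta$, substitute into (2) to obtain $\hat{\mathcal A}$ and $\hat{\mathcal B}$, and define
$$
\hat m=(\hat\mu-\hat{\mathcal A})/\hat{\mathcal B},
$$
taking $\hat m=0$ if $\hat{\mathcal B}=0$.

## 4. Theoretical properties

### 4·1. Identification and stability

Our main result is a global Lipschitz bound for the inverse problem. All proofs are in the Appendix.

**Theorem 1.** *Assume (A1) and (A2). There is a constant $C$, depending only on $f_U$, $\nu$, $\alpha$, $M$ and $\Delta$, with the following property. If $\theta,\tilde\theta\in\Theta(\alpha,M,\Delta)$ and $\epsilon=d(\theta,\tilde\theta)$, then:*

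(i) *$|q-\tilde q|\le C\epsilon$;*

(ii) *for some $\xi\in[-C,C]$ and all real $x$,*
$$
\min\big[1,\ |\tilde g^{-1}\{g(x)\}-x-\xi|\big]\le C\epsilon\exp\{4\ell(x)/5\};
$$

(iii) *$\sup_t|p_{r,k}(t)-\tilde p_{r,k}(t)|\le Cr\epsilon$ for all $r\ge1$ and $0\le k\le r$.*

*In particular, on $\Theta$, the distributions $H_-$, $H_+$ and $H_0$ determine $q$ and every $p_{r,k}$. They determine $g$, $P_-$ and $P_+$ up to a common shift of the concentration scale.*

*Remark* 1. Condition (A4) is used only to prove (i), and can be omitted when $q=\tilde q$. Taking $P_-=P_+$ therefore gives a result that does not involve disease status: under (A1)–(A3), the two marginal distributions of $g(B+U)$ and $g(\bar B+U)$ determine $g$ and the distribution of $B$, up to a shift.

### 4·2. Properties of $\hat q$, $\hat g$ and $\hat p_{r,k}$

**Theorem 2.** *Assume (A1) and (A2).*

(i) *Uniformly over $\theta\in\Theta(\alpha,M,\Delta)$, the estimator (3) satisfies*
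$$
E(\hat q-q)^2\le C/n,\qquad E\sup_t|\hat p_{r,k}(t)-p_{r,k}(t)|^2\le Cr^2/n,
$$
*and, for each $b>0$,*
$$
E\inf_\xi\sup_{|x|\le b}\min\big[1,\ |\hat g^{-1}\{g(x)\}-x-\xi|^2\big]\le C_b/n.
$$

(ii) *At the true parameter, the distribution of $D_n(\theta)$ depends only on the sample sizes. Let $z_n$ be its $1-\gamma$ quantile. If $\theta\in\Theta(\alpha,M,\Delta)$, the set $\{\tilde\theta\in\Theta(\alpha,M,\Delta):D_n(\tilde\theta)\le z_n\}$ contains $\theta$ with probability at least $1-\gamma$. Over this set, $\tilde q$ and each $\tilde p_{r,k}(t)/r$ vary by at most $C(\gamma n)^{-1/2}$.*

(iii) *For each fixed $\theta\in\Theta$, the estimator in Section 3·3 makes each of the three squared errors in* (i) *of order $O_p(n^{-1})$.*

When $n\asymp N$ the rate for $q$ is minimax optimal, since it could not be improved even if all $N$ statuses were observed. Part (ii) gives simultaneous confidence intervals that are valid at every sample size. The results cover group sizes that do not occur in the data.

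### 4·3. Properties of $\hat m$

**Theorem 3.** *Assume (A1) and (A2), let $\theta\in\Theta$, and let $t_0$ lie in the range of $g$. Use the data-driven version of $\hat\theta$. Then $\mathcal B>0$ and, with probability tending to one,*
$$
\hat m(x)-\hat m_{\rm or}(x)=a_n+b_n\hat m_{\rm or}(x)\quad\text{for all }x,
$$
*where $a_n$ and $b_n$ are $O_p(n^{-1/2})$ and do not depend on $x$.*

*Suppose also that $n\asymp N$, that $X$ is scalar with a density that is continuous and positive at $x$, and that $m$ has $p+1$ continuous derivatives near $x$. Let $\hat\mu$ have degree $p$, bandwidth $h\asymp N^{-1/(2p+3)}$ and a bounded, compactly supported density as its kernel. Then $\hat m(x)-m(x)=O_p\{N^{-(p+1)/(2p+3)}\}$.*

Thus any limit distribution of the oracle estimator, at a rate slower than $n^{-1/2}$, is also that of $\hat m$.

### 4·4. The roles of the error and the tails

Measurement error is needed for identification, and (A3) cannot be weakened to allow biomarker tails of the same order as those of the error. In the next theorem $m$ is constant, so the covariates carry no information.

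**Theorem 4.** *Let $\nu\ge2$.*

(i) *Suppose that $U\equiv0$. For any distinct $q,\tilde q\in(0,1)$, there are parameters $\theta$ and $\tilde\theta$ with these first components, with bounded biomarkers and satisfying (A4), that give the same $H_-$, $H_+$ and $H_0$.*

(ii) *Suppose that $U\sim N(0,1)$ and $n_-=n_+=J=n$. For $\lambda\ge2$, let $P^0_-$ and $P^0_+$ be the $N(0,\lambda)$ distribution conditioned to be negative and positive. Let $\mathcal N$ consist of all $\theta$ with $1/2\le dP_\pm/dP^0_\pm\le3/2$. Then (A4) holds uniformly on $\mathcal N$, but*
$$
n\inf_{\hat q}\sup_{\theta\in\mathcal N}E(\hat q-q)^2\to\infty.
$$

*Remark* 2. Some knowledge of the error distribution is needed to identify $g$. If $B^-=0$, $B^+=1$ and $T(x)=x+\sin(2\pi\nu x)/(4\pi\nu)$, then $T(b+U)=b+T(U)$ for every possible individual or pooled concentration $b$. Hence $(g,U)$ cannot be distinguished from $\{g\circ T^{-1},T(U)\}$.

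*Remark* 3. Theorem 4 suggests that the constants in Theorems 1 and 2 can be large when the error is small relative to the spread of the biomarker. We have not studied their size, or the numerical solution of (3).

## Appendix. Proofs

### A·1. Regular distributions

In Sections A·1–A·3, $c$ and $C$ are positive constants that depend only on $f_U$, $\nu$, $\alpha$, $M$ and $\Delta$, and on any subscripts. For nonnegative functions, write $a\lesssim b$ if for every $\kappa>0$ we have $a\le C_\kappa e^{\kappa\ell}b$. Write $a\approx b$ if $a\lesssim b$ and $b\lesssim a$. We use three definitions.

- A distribution is *regular* if it has a continuous density $a\approx e^{-\ell}$.
- A variable $D$ is *admissible* if $E\exp(|D|^\alpha)\le M$. Mixtures of admissible variables are admissible, and so are averages, by convexity.
- An increasing bijection $T$ of $\mathbb R$ is *tame* if $e^{\ell\circ T}\approx e^\ell$. Then $T^{-1}$ is tame, $|T(x)|\le C(1+|x|)$, and composition with $T$ preserves $\lesssim$.

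We shall use the elementary bounds
$$
|\ell(x+y)-\ell(x)|\le\kappa\ell(x)+C_\kappa|y|^\beta,\tag{4}
$$
$$
\tfrac34|u-w|\le\rho(u,w)\le|u-w|\{u(1-u)\}^{-1/4}.\tag{5}
$$

**Lemma 1.** *Let $A$ and $\tilde A$ be regular distribution functions, let $Z\sim A$, and put $T=\tilde A^{-1}\circ A$.*

(a) *If $D$ is admissible and independent of $Z$, then $Z+D$ is regular.*

(b) *If $V$ is independent of $Z$, then $Z/\nu+V$ is regular.*

(c) *$A\approx e^{-\ell}$ on $(-\infty,1]$, $1-A\approx e^{-\ell}$ on $[-1,\infty)$, and $A(1-A)\approx e^{-\ell}$.*

(d) *Uniformly in $s\in[0,1]$, the map $T_s(x)=(1-s)x+sT(x)$ is tame, $T_s'\approx1$, and $T_s(Z)$ is regular.*

(e) *For $x\in\mathbb R$ and $y\in[-\infty,\infty]$,*
$$
\min\{1,|y-T(x)|\}\le C\rho\{A(x),\tilde A(y)\}\,e^{7\ell(x)/9}.
$$

*Proof.* Let $a$ and $\tilde a$ be the densities.

(a) The density of $Z+D$ is $Ea(x-D)$. Apply (4), noting that $E\exp(C_\kappa|D|^\beta)$ is bounded because $\alpha>\beta$. By Jensen's inequality, $E\exp(-C_\kappa|D|^\beta)$ is bounded away from zero.

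(b) By (A1), $U$ is regular and $c_\kappa f_U^{1+\kappa}\le a\le C_\kappa f_U^{1-\kappa}$ for $0<\kappa<1$. By (A2), $f_U(y)=\nu Ef_U\{\nu(y-V)\}$. Jensen's inequality now gives
$$
c_\kappa f_U(y)^{1+\kappa}\le\nu Ea\{\nu(y-V)\}\le C_\kappa f_U(y)^{1-\kappa}.
$$

(c) For the lower bounds, integrate $a$ over a unit interval and use (4). For $x\ge0$ and $\kappa<1/2$,
$$
\int_x^\infty e^{-(1-\kappa)\ell}\le e^{-(1-2\kappa)\ell(x)}\int e^{-\kappa\ell}.
$$
This gives the upper bound in the right tail, and the left tail is treated in the same way.

(d) The identity $A(1-A)=\{\tilde A(1-\tilde A)\}\circ T$ and (c) show that $T$ is tame. If $x$ and $T(x)$ have the same sign, $\ell\{T_s(x)\}$ lies between $\ell(x)$ and $\ell\{T(x)\}$. If their signs differ, $A(x)$ lies between $A(0)$ and $\tilde A(0)$, so both points are bounded by (c). Thus $T_s$ is tame. Also $T'=a/(\tilde a\circ T)\approx1$, so $T_s'\approx1$. The density of $T_s(Z)$ is $(a/T_s')\circ T_s^{-1}\approx e^{-\ell}$.

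(e) Suppose that $T(x)\le0$. On $(-\infty,1]$ we have $(\tilde A^{3/4})'\gtrsim e^{-3\ell/4}$. Since $3/4<7/9$, (4) and (d) show that this derivative is at least $ce^{-7\ell(x)/9}$ on $[T(x)-1,T(x)+1]$. Integrate from $T(x)$ towards $y$, and use $\tilde A\{T(x)\}=A(x)$. If $T(x)>0$, use $(1-\tilde A)^{3/4}$ instead. $\square$

### A·2. The Markov kernel

Let $P$ and $\tilde P$ be admissible distributions. Let $F$ and $G$ be the distribution functions of $B+U$ and $\bar B+U$ under $P$, and define $\tilde F$ and $\tilde G$ likewise. All four are regular. Put
$$
T=\tilde F^{-1}\circ F,\qquad S=\tilde G^{-1}\circ G,\qquad \delta(x)=T(x)-x,\qquad L=e^{4\ell/5}.
$$

**Lemma 2.** *There is a Markov kernel $K$ on $\mathbb R$ such that*
$$
S(x)-x=K\delta(x).\tag{6}
$$
*It has an invariant probability measure $\pi$, with $\pi(L)\le C$ and $\pi(dw)\ge c_b\,dw$ on each interval $[-b,b]$. For all measurable $\phi$ with $|\phi|\le L$,*
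$$
|K^i\phi-\pi(\phi)|\le Ce^{-ci}L\qquad(i\ge0).\tag{7}
$$

The construction combines Lindeberg's replacement method, displacement interpolation (McCann, 1997), and the expression for the derivative of a quantile as a conditional expectation (Gouriéroux et al., 2000).

*Proof. Step 1: construction.* Take independent variables $Z\sim F$, $V$, $B_i\sim P$ and $\tilde B_i\sim\tilde P$. For $j=1,\ldots,\nu$ put
$$
D_j=\nu^{-1}\Big(\sum_{i<j}\tilde B_i+\sum_{j<i\le\nu}B_i\Big),\qquad R_j=V+D_j.
$$
Let $f_s$ be the density of $T_s(Z)$, and let $\Gamma_{j,s}$ be the distribution function of $T_s(Z)/\nu+R_j$. By Lemma 1(d), (b) and (a), these distributions are regular, uniformly in $j$ and $s$. Hence $y_{j,s}=\Gamma_{j,s}^{-1}\circ G$ is tame. Condition (A2) gives
$$
\Gamma_{1,0}=G,\qquad \Gamma_{j,1}=\Gamma_{j+1,0}\ \ (j<\nu),\qquad \Gamma_{\nu,1}=\tilde G.\tag{8}
$$

For fixed $x$, write $y=y_{j,s}(x)$ and $\zeta=\nu(y-R_j)$. Define the Markov kernels
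$$
K_{j,s}\phi(x)=\frac{E[f_s(\zeta)\,\phi\{T_s^{-1}(\zeta)\}]}{Ef_s(\zeta)},\qquad
K=\frac1\nu\sum_{j=1}^{\nu}\int_0^1K_{j,s}\,ds.\tag{9}
$$
The function $F\{T_s^{-1}(z)\}$ has partial derivatives $f_s(z)$ in $z$ and $-f_s(z)\delta\{T_s^{-1}(z)\}$ in $s$. Both are bounded and jointly continuous. We may therefore differentiate the identity $EF\{T_s^{-1}(\zeta)\}=G(x)$ implicitly, which gives
$$
\partial_s\,y_{j,s}(x)=\nu^{-1}K_{j,s}\delta(x).
$$
Integrating over $s$, summing over $j$ and using (8) proves (6).

*Step 2: drift.* Let $y=z/\nu+u$ and $a=5^{-1/\beta}$. Since $\beta\le2$ and $\nu\ge2$, we have $\nu^{-2}+a^2<1/2$. The Cauchy–Schwarz inequality gives
$$
|ay|\le2^{-1/2}(a^2z^2+u^2)^{1/2}\le2^{-1/2}(|az|^\beta+|u|^\beta)^{1/\beta}.
$$
Raising to the power $\beta\ge1$, we obtain
$$
\ell(z)/5\ge2^{1/2}\ell(y)/5-\ell(u).\tag{10}
$$

For $0<\kappa<1$ we also have $Ee^{(1-\kappa)\ell(R_j)}\le C_\kappa$. Indeed, the event $|Z|\le1$ is independent of $R_j$ and has probability at least $c$. On this event, (4) gives
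$$
(1-\kappa)\ell(R_j)\le(1-\kappa/2)\ell(Z/\nu+R_j)+C_\kappa,
$$
and $Z/\nu+R_j$ is regular.

Now $f_s(z)L\{T_s^{-1}(z)\}\le C_\kappa e^{-(1-\kappa)\ell(z)/5}$. Apply (10) with $z=\zeta$ and $u=R_j$. For $\phi=L$, the numerator in (9) is then at most $C_\kappa\exp\{-(1-\kappa)2^{1/2}\ell(y)/5\}$. The denominator equals $\Gamma_{j,s}'(y)/\nu\approx e^{-\ell(y)}$. Since $y_{j,s}$ is tame and $1-2^{1/2}/5<3/4$,
$$
KL\le Ce^{3\ell/4}\le L/2+C_1\tag{11}
$$
for a constant $C_1$.

*Step 3: minorisation.* The distribution of $R_j$ is bounded below by $v_j(u)\,du$, where $v_j(u)=Ev(u-D_j)$. Admissible variables are uniformly tight, so $v_j$ is bounded below on compact sets, uniformly in $j$, $P$ and $\tilde P$. For $\phi\ge0$, a change of variable shows that the numerator in (9) is at least
$$
\nu^{-1}\int\phi(w)F'(w)\,v_j\{y-T_s(w)/\nu\}\,dw.
$$
The denominator is at most $C$. By tameness, it follows that
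$$
K(x,dw)\ge c_b\,1(|w|\le b)\,dw\qquad(|x|\le b).\tag{12}
$$

*Step 4: ergodicity.* We use Harris's theorem in the following form (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3). Suppose that $L\ge1$ and $KL\le L/2+C_1$. Suppose also that, for all $x$ with $L(x)\le5C_1$, $K(x,\cdot)$ dominates $c_1$ times a fixed probability measure. Then $K$ has a unique invariant probability measure $\pi$, we have $\pi(L)\le2C_1$, and (7) holds with constants depending only on $C_1$ and $c_1$.

The hypotheses follow from (11) and (12). For large $b$, Markov's inequality gives $\pi([-b,b])\ge1/2$. The lower bound on $\pi$ then follows from $\pi=\pi K$ and (12). $\square$

### A·3. Proof of Theorem 1

Apply Lemma 2 with $P=qP_-+(1-q)P_+$ and $\tilde P=\tilde q\tilde P_-+(1-\tilde q)\tilde P_+$. Since $|\delta|\le CL$, (6) implies that
$$
S-T=K\delta-\delta,\qquad \pi(S-T)=0.\tag{13}
$$

*Step 1: eliminating the response.* Put $\tau=\tilde g^{-1}\circ g$, a nondecreasing function with values in $[-\infty,\infty]$. Evaluating the distributions of the readings at $g(x)$ gives
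$$
\rho[F_\pm(x),\tilde F_\pm\{\tau(x)\}]\le\epsilon,\qquad \rho[G(x),\tilde G\{\tau(x)\}]\le\epsilon.\tag{14}
$$
Define the regular distribution function $F^*=q\tilde F_-+(1-q)\tilde F_+$, and put $T^*=(F^*)^{-1}\circ F$. The number $F(x)^{3/4}$ is a weighted $4/3$-norm of the vector $\{F_-(x)^{3/4},F_+(x)^{3/4}\}$, and the same holds for the survival functions. Minkowski's inequality and (14) therefore give
$$
\rho[F(x),F^*\{\tau(x)\}]\le\epsilon.\tag{15}
$$
By Lemma 1(e), both $\min(1,|\tau-S|)$ and $\min(1,|\tau-T^*|)$ are at most $C\epsilon e^{7\ell/9}$. Since $|S(x)-T^*(x)|\le C(1+|x|)$ and $7/9<4/5$,
$$
|S(x)-T^*(x)|\le C(1+|x|)\min\{1,|S(x)-T^*(x)|\}\le C\epsilon L(x).\tag{16}
$$

*Step 2: the prevalence.* By (13) and (16), $|\pi(T^*-T)|\le C\epsilon$. As $\tilde F\circ T=F=F^*\circ T^*$,
$$
\tilde F\circ T^*-\tilde F\circ T=(\tilde q-q)(\tilde F_--\tilde F_+)\circ T^*.
$$
By (A4), $T^*-T$ does not change sign. Since $\tilde F'\le\|f_U\|_\infty$, we deduce that
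$$
|\tilde q-q|\ \pi\{(\tilde F_--\tilde F_+)\circ T^*\}\le C\epsilon.\tag{17}
$$

The function $\tilde F_--\tilde F_+$ is uniformly Lipschitz, has supremum at least $\Delta$, and is $\lesssim e^{-\ell}$ by Lemma 1(c). It therefore exceeds $\Delta/2$ on an interval of length at least $c$ contained in $[-C,C]$. By Lemma 1(d), the preimage of this interval under $T^*$ has the same two properties, with different constants. The lower bound on $\pi$ shows that the integral in (17) is at least $c$. This proves (i).

*Step 3: the response.* By (i), $|\tilde F-F^*|\lesssim\epsilon e^{-\ell}$. Hence (5) and Lemma 1(c) give $\sup_y\rho\{\tilde F(y),F^*(y)\}\le C\epsilon$. Combining this with (15) and Lemma 1(e), we find that
$$
\min(1,|\tau-T|)\le C\epsilon e^{7\ell/9}.\tag{18}
$$
The argument for (16) now gives $|S-T|\le C\epsilon L$.

Put $\xi=\pi(\delta)$, so that $|\xi|\le C$. By (7), $K^i\delta\to\xi$. Summing a telescoping series, and using (13) and (7), we obtain
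$$
|\delta-\xi|=\Big|\sum_{i\ge0}K^i(S-T)\Big|\le C\epsilon L.
$$
Together with (18), this proves (ii). Denote the constant in (ii) by $C_2$.

If $\epsilon=0$, then $g(x)=\tilde g(x+\xi)$, and (14) gives $F_\pm(x)=\tilde F_\pm(x+\xi)$. The characteristic functions of $B^\pm+\xi$ and $\tilde B^\pm$ then agree near zero. They are entire by (A3), so they agree everywhere. This proves (iii) when $\epsilon=0$. It also proves the identification statement, because any two points of $\Theta$ lie in a common set $\Theta(\alpha,M,\Delta)$.

*Step 4: specificity and sensitivities.* We may assume that $0<C_2\epsilon<1/2$. We claim that, for every regular distribution function $A$,
$$
\sup_t\big|A\{\tilde g^{-1}(t)\}-A\{g^{-1}(t)+\xi\}\big|\le C\epsilon.\tag{19}
$$
Define $x_\epsilon>0$ by $C_2\epsilon L(x_\epsilon)=1/2$, and put $x=g^{-1}(t)$.

If $|x|\le x_\epsilon$, the two arguments of $A$ differ by at most $C_2\epsilon L(x)\le1/2$. Between them $A'\le C/L(x)$, which gives the bound. If $x>x_\epsilon$, monotonicity shows that both arguments exceed $x_\epsilon+\xi-1$. Both values of $A$ are then within
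$$
1-A(x_\epsilon+\xi-1)\le C/L(x_\epsilon)\le C\epsilon
$$
of one. The case $x<-x_\epsilon$ is symmetric, and (19) follows.

By (5), (14) and (19), $\sup_x|F_\pm(x)-\tilde F_\pm(x+\xi)|\le C\epsilon$. In a group of size $r$, replace the concentrations $B_i$ by $\tilde B_i-\xi$, one at a time, keeping their statuses. By (A2), with $V_1=0$, the distribution functions at $y$ before and after one replacement have the forms
$$
EF_\pm\{r(y-R)\},\qquad E\tilde F_\pm\{r(y-R)+\xi\}.\tag{20}
$$
Here $R$ is $V_r$ plus the contribution of the other members, and is the same in both expressions. Summing over the replacements gives
$$
\sup_y|G_{r,k}(y)-\tilde G_{r,k}(y+\xi)|\le Cr\epsilon.
$$
Finally, $\tilde G_{r,k}$ is regular uniformly in $r$ and $k$, by Lemma 1(a). Applying (19) with $A=\tilde G_{r,k}$ proves (iii). $\square$

### A·4. Proof of Theorem 2

The functions $H_a$ are continuous, so $D_n(\theta)$ has the same distribution as for three independent uniform samples. Let $\Lambda$ be the empirical distribution function of $n'$ uniform variables. The process $\{\Lambda(u)-u\}/(1-u)$ is a martingale, and Doob's inequality gives
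$$
E\sup_{u\le a}|\Lambda(u)-u|^2\le8a/n'\qquad(a\le1/2).
$$
Sum over the intervals $[2^{-i-1},2^{-i}]$ and use symmetry about $1/2$. This yields
$$
E\sup_{0<u<1}\frac{|\Lambda(u)-u|^2}{\{u(1-u)\}^{1/2}}\le\frac C{n'}\sum_{i\ge1}2^{-i/2}.
$$
By (5), $ED_n(\theta)^2\le C/n$. Since (3) implies $d(\hat\theta,\theta)\le2D_n(\theta)+n^{-1/2}$, part (i) follows from Theorem 1.

The coverage in (ii) follows from the definition of $z_n$. Markov's inequality gives $z_n\le C(\gamma n)^{-1/2}$. The confidence set has $d$-diameter at most $2z_n$, so Theorem 1 gives the stated widths.

For (iii), note that $\Theta=\bigcup_i\Theta_i$. Let $i_0$ be the smallest $i$ with $\inf_{\tilde\theta\in\Theta_i}d(\tilde\theta,\theta)=0$. For $i<i_0$, $\inf_{\Theta_i}D_n$ is bounded away from zero with probability tending to one. On the other hand,
$$
\inf_{\Theta_{i_0}}D_n\le D_n(\theta)=O_p(n^{-1/2}).
$$
Thus $i_0$ is selected with probability tending to one, and $d(\hat\theta,\theta)=O_p(n^{-1/2})$. Apply Theorem 1 on a fixed class containing both $\Theta_{i_0}$ and $\theta$. $\square$

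### A·5. Proof of Theorem 3

As in (20),
$$
p_{\nu,k+1}(t_0)-p_{\nu,k}(t_0)=E(F_--F_+)[\nu\{g^{-1}(t_0)-R\}].
$$
This is positive, because $g^{-1}(t_0)$ is finite, $R$ has full support, and $F_--F_+$ is continuous, nonnegative and not identically zero. Hence $\mathcal B>0$.

By Theorem 2, $\hat{\mathcal A}-\mathcal A$ and $\hat{\mathcal B}-\mathcal B$ are $O_p(n^{-1/2})$. The first assertion holds with $a_n=(\mathcal A-\hat{\mathcal A})/\hat{\mathcal B}$ and $b_n=\mathcal B/\hat{\mathcal B}-1$.

For the second assertion, the normalised local polynomial design matrix converges in probability to a positive definite matrix. The Taylor remainder of $\mu$ contributes $O_p(h^{p+1})$. The terms involving $Y_j^*-\mu(X_{ij})$ split into $\nu$ sums, one for each $i$. By (2), each sum has independent centred terms, and so contributes $O_p\{(Nh)^{-1/2}\}$. This gives the stated rate for $\hat m_{\rm or}$, and hence for $\hat m$. $\square$

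### A·6. Proof of Theorem 4(i)

Choose a smooth, concave, nonzero function $\chi$ on $[0,1]$ that vanishes at both endpoints and is linear on $[0,1/3]$ and on $[2/3,1]$. For small $\eta>0$, $\Psi(x)=x+\eta\chi(x)$ is an increasing bijection of $[0,1]$. Let the $B_i$ be independent and uniform on $[0,1]$. Let $G$ and $\tilde G$ be the distribution functions of $\bar B$ and $\nu^{-1}\sum_i\Psi(B_i)$, and put $S=\tilde G^{-1}\circ G$.

Jensen's inequality gives $\nu^{-1}\sum_i\Psi(B_i)\le\Psi(\bar B)$, strictly with positive probability. Thus $S\le\Psi$ and $S\not\equiv\Psi$.

For $x\le1/(3\nu)$, each of the events $\bar B\le x$ and $\nu^{-1}\sum_i\Psi(B_i)\le\Psi(x)$ forces every $B_i$ into $[0,1/3]$. The two events therefore coincide, and $S(x)=\Psi(x)$. In the same way, $S(x)=\Psi(x)$ for $x\ge1-1/(3\nu)$. As $\eta\to0$, $\tilde G'\to G'$ uniformly, and $G'$ is continuous and positive on $(0,1)$. It follows that $S'\to1$ uniformly on $[0,1]$.

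Consequently $D(x)=x-\Psi^{-1}\{S(x)\}$ is nonnegative, is not identically zero, and vanishes at $0$ and $1$. Also $\|D'\|_\infty\to0$ as $\eta\to0$. Suppose that $q>\tilde q$. For small $\eta$,
$$
H_-(x)=x+\frac{1-q}{q-\tilde q}D(x),\qquad H_+(x)=x-\frac{q}{q-\tilde q}D(x)
$$
are distribution functions on $[0,1]$ satisfying (A4). Their mixture with weight $q$ on $H_-$ is uniform. Their mixture with weight $\tilde q$ is $\Psi^{-1}\circ S$.

Define $\theta$ by taking $B^\pm\sim H_\pm$ and letting $g$ be the identity. Define $\tilde\theta$ by taking $\tilde B^\pm=S(B^\pm)$ and $\tilde g=S^{-1}$, extended by the identity outside $[0,1]$. The training readings have distribution functions $H_\pm$ in both cases. Under $\tilde\theta$ the population concentration has distribution function $\Psi^{-1}$. The pooled reading therefore has distribution function $\tilde G\circ S=G$, as it does under $\theta$. $\square$

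### A·7. Proof of Theorem 4(ii)

On $\mathcal N$ we have $B^-<0<B^+$, $F_-(0)\ge1/2$ and $F_+(0)\le1/2-c$, which gives (A4). For the lower bound we construct submodels with arbitrarily small Fisher information, a strategy used in other semiparametric problems by Chamberlain (1986).

*Step 1: scores.* Start from $q=1/2$, $P_\pm=P^0_\pm$ and the identity response. The population concentration is then $N(0,\lambda)$. Let $f_\pm$, $f$ and $f_0$ be the densities of $B^\pm+U$, $Z=B_1+U$ and a pooled reading $W$. By (A2) we can take $W=Z/\nu+R$, with $R$ normal and independent of $(B_1,Z)$. Write
$$
\Pi u=\nu E\{u(Z)\mid W\},\qquad \mathcal D_a\psi=(a\psi)'/a.
$$
The operator $\Pi$ is bounded from $L^2(f)$ to $L^2(f_0)$.

Let $h_\pm$ be bounded with $P^0_\pm$-mean zero, and let $\psi$ be smooth and compactly supported. For small $t$, the path
$$
q_t=1/2+t,\qquad dP_{\pm,t}=(1+th_\pm)\,dP^0_\pm,\qquad g_t^{-1}(w)=w+t\psi(w)
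$$
lies in $\mathcal N$. Put
$$
s_\pm=E\{h_\pm(B^\pm)\mid B^\pm+U\},\qquad s=\frac{f_-s_-+f_+s_+}{2f},\qquad u_0=-2\nu E\{\mathrm{sgn}(B_1)\mid W\}.
$$
The scores of the two training readings and of a pooled reading are
$$
s_-+\mathcal D_{f_-}\psi,\qquad s_++\mathcal D_{f_+}\psi,\qquad u_0+\Pi s+\mathcal D_{f_0}\psi.
$$
Each likelihood ratio equals $1+t\times\text{score}+O(t^2)$ uniformly. Indeed, outside the support of $\psi$ it is a polynomial in $t$ with bounded coefficients, and on that support the densities are smooth and positive.

The possible functions $s_+$ are dense among the centred functions in $L^2(f_+)$. To see this, let $u$ be centred and orthogonal to them all. Then $Eu(b+U)=0$ for almost every $b>0$, and uniqueness of Laplace transforms gives $u=0$. The same holds for $s_-$.

We can therefore let $s_\pm$ approach $-\mathcal D_{f_\pm}\psi$, in which case $s\to-\mathcal D_f\psi$ in $L^2(f)$. The sum of the three Fisher informations then approaches
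$$
\|u_0+\mathcal D_{f_0}\psi-\Pi\mathcal D_f\psi\|^2,\tag{21}
$$
where the norm is that of $L^2(f_0)$.

*Step 2: the infimum of* (21) *is zero.* Since $f$ and $f_0$ are normal densities, smooth truncation allows us to use polynomials $\psi$ in (21). Put $K\psi(w)=E\{\psi(Z)\mid W=w\}$. For a smooth, compactly supported $\phi$, integration by parts gives
$$
E\{\phi(W)\,\Pi\mathcal D_f\psi\}=-E\{\phi'(W)\psi(Z)\}=E\{\phi(W)\,\mathcal D_{f_0}K\psi(W)\}.
$$
Thus (21) equals $\|u_0+\mathcal D_{f_0}(\psi-K\psi)\|^2$.

Put $\omega^2=\mathrm{var}(W)=(\lambda+\nu)/\nu$. The kernel $K$ is a normal autoregression with coefficient $a=(\lambda+1)/(\lambda+\nu)<1$ and innovation variance $(\lambda+1)(1-a/\nu)$. Its invariant distribution $\pi$ is $N(0,\varrho\omega^2)$, where
$$
\varrho=\frac{(\lambda+1)(\lambda+\nu+1)}{2\lambda+\nu+1}>2,
$$
because $\lambda\ge2$. The Hermite polynomials for $\pi$ are eigenfunctions of $K$ with eigenvalues $a^j$. Hence $\psi-K\psi$ ranges over all polynomials with $\pi$-mean zero.

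Let $e_j$ be the orthonormal Hermite polynomials for $f_0$. They satisfy $\mathcal D_{f_0}e_j=-(j+1)^{1/2}e_{j+1}/\omega$, and their generating function gives
$$
\pi(e_{2j})=(\varrho-1)^j\Big\{4^{-j}\binom{2j}{j}\Big\}^{1/2}\ge(\varrho-1)^j(2j+1)^{-1/2}.
$$
For any polynomial $\phi$, the polynomial $\phi_j=\phi-\pi(\phi)e_{2j}/\pi(e_{2j})$ has $\pi$-mean zero. Since $\varrho>2$, we have $\mathcal D_{f_0}\phi_j\to\mathcal D_{f_0}\phi$ in $L^2(f_0)$. The functions $\mathcal D_{f_0}\phi$ are dense among the centred functions in $L^2(f_0)$, and $u_0$ is centred. Therefore (21) has infimum zero.

*Step 3: the lower bound.* Given $\eta>0$, choose a path with total information less than $\eta$, and take $t=(n\eta)^{-1/2}$. For large $n$, the chi-squared divergence between the distributions of all the data at $t$ and at $0$ is at most $(1+\eta t^2)^n-1\le e-1$. Le Cam's two-point inequality bounds the minimax squared risk below by $ct^2=c/(n\eta)$, with $c$ an absolute constant. Since $\eta$ is arbitrary, the result follows. $\square$
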